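# CONCENTRATION AND NORMAL APPROXIMATION FOR PERMUTATIONS WITH INTERVAL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Tests of independence for doubly truncated data use a uniform permutation in which each position has its own interval of permitted labels. Diaconis, Graham and Holmes asked for the laws of Kendall's tau and of linear rank statistics in this setting. We prove a correlation inequality for permanents of interval matrices. It implies that Kendall's tau, and linear rank statistics with scores of bounded variation, have sub-Gaussian tails on the untruncated scale for every pattern of intervals. We then show that these statistics are approximately normal if the variance has its untruncated order and a certain ratio of permanents $N$ satisfies $\log N=o(n^{1/10})$. For Kendall's tau and Spearman's rho, both conditions hold in probability under the null hypothesis, in every i.i.d. interval truncation model with a continuous response. For the tau test of Efron and Petrosian only the variance condition is needed, and the error is $O(n^{-1/2})$.

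*AMS subject classifications:* 60F05, 62G10, 15A15.

*Keywords and phrases:* Permanents, truncated data, Kendall's tau, negative dependence, Stein's method.

## 1 Introduction

Rank tests owe much of their usefulness to the normal approximation for their permutation distributions. With truncated data most permutations are forbidden, and the symmetry behind the classical proofs is lost. This paper finds a substitute for that symmetry when the truncation sets are intervals.

A zero-one matrix is an *interval matrix* if the ones in each row $i$ occupy a set $I_i$ of consecutive columns. Rows are positions and columns are labels. Throughout, $A$ is an interval matrix of dimension $n\ge2$ with $Per(A)>0$, and $\pi$ is uniform on

$$S_A=\{\pi:\pi(i)\in I_i,\ 1\le i\le n\}.$$

Suppose that a pair $(X,Y)$ is observed only when $Y$ falls in a known interval $I(X)$. List the observed $X$'s in order as rows and the $Y$'s in order as columns. Under independence, and given the unpaired data, the pairing is uniform on $S_A$ (Efron and Petrosian, 1999). The natural test statistics are

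$$W=\sum_i a_{i\pi(i)},\qquad K=\#\{i<k:\pi(i)>\pi(k)\},$$

$$T=\sum_{i<k}\operatorname{sgn}(\pi(k)-\pi(i))\,1\{\pi(i)\in I_k,\ \pi(k)\in I_i\}.$$

Here $W$ is a linear rank statistic, $K$ is Kendall's tau up to an affine map, and $T$ is the tau of Efron and Petrosian. Diaconis, Graham and Holmes (2001) left open the limit law of $W$, even for one-sided truncation, and the distribution of Kendall's tau for two-sided truncation.

We assume that the scores have bounded variation, in the sense that

$$\sum_{t=1}^{n-1}\max_i|a_{i,t+1}-a_{it}|\le1.\tag{1.1}$$

After scaling, this covers the Spearman, Wilcoxon and median statistics. Bounded scores alone do not suffice (Remark 4.1).

Section 2 reviews earlier work and proves the correlation inequality. Section 3 turns it into a coupling. For every $A$, this gives sub-Gaussian tails for $W/\sqrt n$ and $K/n^{3/2}$ about their means.

Section 4 contains the main results. Let $A^{(i)}$ be $A$ with the ones of row $i$ extended leftwards to column 1, and put

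$$N=N(A)=\sum_i\rho_i(A),\qquad \rho_i(A)=\frac{Per(A^{(i)})}{Per(A)}.\tag{1.2}$$

Thus $N\ge n$, with equality in the one-sided case where every $I_i$ begins at 1. For a variable $V$ with standard deviation $\sigma_V>0$, let $\delta(V)$ be the Wasserstein distance between $(V-EV)/\sigma_V$ and a standard normal $Z$. We prove

$$\delta(W)\le Cn\Big(\frac{\log N}{\sigma_W}\Big)^{5/2},\qquad \delta(K)\le \frac{Cn^{7/5}\log N}{\sigma_K},\qquad \delta(T)\le\frac{Cn^4}{\sigma_T^3}.$$

The letter $C$ always denotes an absolute constant. The untruncated orders are $\sigma_W\asymp n^{1/2}$ and $\sigma_K,\sigma_T\asymp n^{3/2}$. The matrix need not be dense or monotone, or converge to a limiting shape.

Section 5 returns to testing. Under the null hypothesis, the mean of $N$ is at most the expected size of the population before truncation. The variance can also be bounded below, and this gives limit theorems for Kendall's tau and Spearman's rho with no regularity assumption on $I(x)$.

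## 2 Permanents of interval matrices

### 2.1 Earlier work

For unrestricted permutations, the normal limit for $W$ is due to Hoeffding (1951) and the sharp error bound to Bolthausen (1984). Tian, Yang and Ding (2025) treat stratified permutations, for which $A$ is block diagonal. Duan, Lyu and Powell (2026) prove a central limit theorem for linear statistics of Gibbs permutations. Their log-weights converge uniformly to a continuous function, which excludes forbidden positions.

With one-sided truncation $Per(A)$ factors and $T$ is a sum of independent variables; see Tsai (1990) and Diaconis, Graham and Holmes (2001). With two-sided truncation, Efron and Petrosian (1999) proposed the normal approximation to the permutation law of $T$ on heuristic grounds. Martin and Betensky (2005) obtained its unconditional sampling law from the theory of $U$-statistics.

The two-sided case is computationally hard. Evaluating $Per(A)$ is #P-complete (Liu and Meng, 2026). The transposition walk on $S_A$ mixes rapidly for monotone intervals, but examples of Matthews and Blumberg show that it can take exponential time in general; see Dyer, Jerrum and Müller (2017). Our arguments need neither a formula for $Per(A)$ nor a mixing estimate.

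### 2.2 A recursion

Let $B$ be a nonnegative matrix with $m-1$ rows and $m$ columns. Write

$$M_c=Per(B\text{ without column }c),\qquad H_x=\sum_{c\le x}M_c,\qquad H_0=0.$$

Thus $H_x$ is the permanent of $B$ with one extra row, whose ones fill $[1,x]$. Columns keep their numbers when other columns are deleted.

To avoid zero denominators we first soften the left endpoints. Fix $0\le\lambda<1$. Call $B$ *soft* if row $i$ has entries $1-\lambda$ on $[1,u_i]$, entries $1$ on $(u_i,v_i]$ and zeros afterwards, where $0\le u_i\le v_i\le m$. Submatrices of soft matrices have the same form. Interval matrices are the limits as $\lambda\to1$.

**Lemma 2.1** *Let $B$ be soft and $M_k>0$. Let $H^i$ refer to $B$ without row $i$ and column $k$, and put $R_i=H^i_{u_i}/H^i_{v_i}$. Then*

$$\frac{H_{k-1}}{M_k}=k-1-\#\{i:v_i<k\}+\sum_{i:\,u_i<k\le v_i}\frac{\lambda R_i}{1-\lambda R_i}.\tag{2.1}$$

**Proof** Expansion along row $i$ gives $M_k=H^i_{v_i}-\lambda H^i_{u_i}$. In particular $R_i$ is defined and lies in $[0,1]$.

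Choose a perfect matching of $B$ without column $k$, with probability proportional to its weight. Let $q_i$ be the chance that row $i$ uses a column below $k$. For $v_i\ge k$,

$$q_iM_k=H^i_{k-1}-\lambda H^i_{\min(u_i,k-1)}.$$

All $k-1$ columns below $k$ are used, and each row with $v_i<k$ uses one of them. Hence

$$\sum_{i:\,v_i\ge k}q_i=k-1-\#\{i:v_i<k\}.$$

Expanding each $M_c$, $c<k$, along column $k$ gives

$$H_{k-1}=\sum_{i:\,v_i\ge k}B_{ik}H^i_{k-1}.$$

The difference $B_{ik}H^i_{k-1}-q_iM_k$ is zero if $u_i\ge k$ and is $\lambda H^i_{u_i}$ if $u_i<k$. Sum over $i$ and divide by $M_k$. ∎

**Remark 2.1** Up to reflection, (2.1) has the form of the Hazard Rate Theorem of Efron and Petrosian (1999) for the nonparametric maximum likelihood estimate. Here it is an exact identity between permanents. Its right side increases with every $R_i$, and this allows an induction.

### 2.3 A correlation inequality

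Call a row *initial* if it consists of ones followed by zeros.

**Theorem 2.1** *Let $B$ be an $(m-1)\times m$ interval matrix, and obtain $B'$ by lengthening one initial row. Then*

$$H_xH'_y\le H'_xH_y\qquad\text{for }x\le y.$$

**Proof** By continuity it is enough to treat soft matrices, with $u=0$ in the lengthened row. Use induction on $m$; there is nothing to prove for $m=1$.

We may assume $H_x>0$, so $M_c>0$ for some $c\le x$. Take a matching of positive weight that omits $c$. The row using a column $k>c$ also has a positive entry in column $c$, and can be moved there. Therefore $M'_k\ge M_k>0$ for all $k\ge x$.

For $x<k\le y$, compare (2.1) for $B$ and $B'$. The count $\#\{i:v_i<k\}$ does not increase. The lengthened row contributes zero to the sum in both cases. For every other row, the induction hypothesis gives $R_i\le R'_i$. Hence $H_{k-1}/M_k\le H'_{k-1}/M'_k$, or equivalently $H_{k-1}/H_k\le H'_{k-1}/H'_k$. Multiply over $k$. ∎

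When $H_x>0$, let $P_x$ be the uniform law on perfect matchings of $B$ together with an extra row $*$ whose interval is $[1,x]$.

**Corollary 2.1** *If $B$ is an interval matrix, $x\le y$ and $H_x>0$, then $P_x\{\pi(r)=1\}\le P_y\{\pi(r)=1\}$ for every row $r$ of $B$.*

**Proof** Both sides vanish unless $1\in I_r$. In that case let $H^0$ refer to $B$ with $I_r$ shortened to $\{1\}$. The two sides are $H^0_x/H_x$ and $H^0_y/H_y$, and Theorem 2.1 applies. ∎

**Remark 2.2** Let $F(u,x)$ be the permanent of a square interval matrix with two rows $[1,u]$ and $[1,x]$, the other rows being fixed. The theorem says that

$$F(u,x)F(v,y)\le F(u,y)F(v,x)\qquad(u\le v,\ x\le y).$$

The case $u=x$, $v=y$ is the reverse Cauchy–Schwarz inequality that Diaconis, Graham and Holmes apply to card guessing. It holds whatever nonnegative entries the other rows have. The general case does not: with third row $(1,0,1)$, we have $F(1,2)F(2,3)=3$ and $F(1,3)F(2,2)=2$.

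## 3 Coupling and concentration

### 3.1 A coupling with one discrepancy

Think of the columns as being filled from left to right.

**Lemma 3.1** *Suppose that two square interval matrices with positive permanents have the same columns and have rows $\mathcal R\cup\{i\}$ and $\mathcal R\cup\{j\}$, where $i$ and $j$ are initial. Their uniform matchings can be coupled so that, after each column, the two sets of unused rows have symmetric difference of size at most two.*

**Proof** Suppose $I_i\subseteq I_j$. Let $p$ and $q$ be the laws of the row using the first column in the two matchings. Corollary 2.1 gives $p(r)\le q(r)$ on $\mathcal R$. We may therefore give the first column to the pair of rows

- $(r,r)$ with probability $p(r)$, for $r\in\mathcal R$;
- $(i,j)$ with probability $q(j)$;
- $(i,r)$ with probability $q(r)-p(r)$, for $r\in\mathcal R$.

In the first case the remaining matrices again differ in the initial rows $i$ and $j$. In the second they are identical, and we complete them identically. In the third they differ in the rows $r$ and $j$. The row $r$ is initial, since it was permitted the first column. Continue by induction. ∎

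Take weights $w_t\ge0$ with $\sum_{t<n}w_t\le1$. For maps $\varphi,\psi$ from rows to columns, put

$$d(\varphi,\psi)=\sum_tw_t\,\#\{i:\text{exactly one of }\varphi(i),\psi(i)\text{ exceeds }t\}.$$

Call $f$ *smooth* if $|f(\varphi)-f(\psi)|\le d(\varphi,\psi)$ for some such weights. A function that is smooth on $S_A$ extends to all maps as $\min_\pi\{f(\pi)+d(\cdot,\pi)\}$. Fixing some values of $\varphi$ preserves smoothness.

By (1.1), $W$ is smooth. So is $K/n$, because $|K(\pi)-K(\pi')|\le\sum_i|\pi(i)-\pi'(i)|$ (Diaconis and Graham, 1977).

Lemma 3.1 produces couplings with $d\le2$. Write $Pf$ for the mean of $f$ under $P$. If $f$ is a smooth function of the columns used by the rows of $B$, then

$$|P_xf-P_yf|\le2.\tag{3.1}$$

In a square interval matrix, two choices $r,r'$ for the first column leave matrices that differ in one initial row. So for smooth $f$,

$$\big|E(f\mid\pi(r)=1)-E(f\mid\pi(r')=1)\big|\le2.\tag{3.2}$$

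**Theorem 3.1** *For every interval matrix $A$ with $Per(A)>0$ and every smooth $f$,*

$$\operatorname{var}f\le n,\qquad P\{|f-Ef|\ge s\}\le2e^{-s^2/(2n)}\quad(s\ge0).$$

**Proof** Reveal the columns in order. What remains is always an interval matrix. By (3.2), each increment of the Doob martingale ranges, given the past, over an interval of length at most 2. Its conditional variance is therefore at most 1, and the Azuma–Hoeffding inequality gives the tail bound. ∎

**Remark 3.1** The passage from negative correlation to coupling and concentration follows Feder and Mihail (1992) and Pemantle and Peres (2014), who treat balanced matroids and strongly Rayleigh measures.

The theorem fails for general restrictions. Let the bipartite graph be a single $2n$-cycle, $n$ even, whose labels lie alternately in the lower and upper halves. Its two perfect matchings give the lower labels to complementary sets of rows. So a smooth statistic can take the values $0$ and $n/2$ with equal probability.

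### 3.2 Revealing pairs in any order

We shall need to condition on pairs in the middle of the matrix. Return to an $(m-1)\times m$ interval matrix $B$. When $M_c>0$, let $Q_c$ be the uniform law on its matchings that omit column $c$.

**Lemma 3.2** *If $M_c,M_{c'}>0$ and $f$ is a smooth function of the columns used by the rows of $B$, then*

$$|Q_cf-Q_{c'}f|\le2+2\log\frac{H_c}{M_c}+2\log\frac{H_{c'}}{M_{c'}}.\tag{3.3}$$

**Proof** By (3.1) it suffices to show that $|Q_cf-P_cf|\le2\log(H_c/M_c)$. Regard $Q_c$ as $P_c$ conditioned on $\pi(*)=c$. Its relative entropy with respect to $P_c$ is then $\log(H_c/M_c)$.

Let $p_t$ and $q_t$ be the laws of the row using column $t$, given the earlier columns, under $P_c$ and $Q_c$. Let $f_t$ be the $P_c$-conditional mean of $f$ given the first $t$ columns. By (3.2),

$$|Q_cf-P_cf|=\Big|\sum_tQ_c(f_t-f_{t-1})\Big|\le2\sum_tQ_c\|q_t-p_t\|_{TV}.$$

Consider a history that is possible under $Q_c$. If $t\ge c$, then $q_t=p_t$.

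If $t<c$, then $p_t$ is a mixture of $q_t$ and the law obtained by shortening row $*$ to end at $c-1$. (If the shortened matrix has no perfect matching, then $p_t=q_t$.) By Corollary 2.1, the shortened law gives each $r\ne*$ mass at most $p_t(r)$. Hence $q_t(r)\ge p_t(r)$ for $r\ne*$, while $q_t(*)=0$. It follows that

$$\|q_t-p_t\|_{TV}=p_t(*)\le-\log(1-p_t(*))\le\sum_rq_t(r)\log\frac{q_t(r)}{p_t(r)},$$

the last step being Jensen's inequality. The chain rule for relative entropy completes the proof. ∎

**Remark 3.2** This telescoping argument is that of Marton (1996). There, Pinsker's inequality costs a factor $\sqrt n$. Here Corollary 2.1 bounds total variation by relative entropy itself, and that factor disappears.

A *query* names a row or column of $A$ whose partner under $\pi$ is not yet known, and reveals that partner. The choice of query, and the decision to stop, may depend on earlier answers and on randomness independent of $\pi$. From now on write $\Lambda=\log N$.

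**Lemma 3.3** *Let $f$ be smooth and let $f_l$ be its conditional mean after $l$ queries. For $p\ge2$ there is a constant $C_p$, depending only on $p$, such that*

$$\Big\|\max_{l\le k}|f_l-Ef|\Big\|_p\le C_p\Lambda\sqrt k.$$

**Proof** Let $G$ be the matrix remaining before a query. Let $p_{ic}$ be the probability of the pair $(i,c)$ in its uniform matching, and let $\rho_i=\rho_i(G)$. If $B$ is $G$ without row $i$ and $p_{ic}>0$, then $H_c/M_c\le\rho_i/p_{ic}$. Moving row $i$ itself changes $f$ by at most 1. By (3.3), the conditional means of $f$ given $(i,c)$ and given $(i,c')$ differ by at most

$$3+2\log(\rho_i/p_{ic})+2\log(\rho_i/p_{ic'}).$$

Average over $c'$ with weights $p_{ic'}$, whose entropy is at most $\log n$. This shows that the answer $(i,c)$ changes the conditional mean by at most $3+4\log\Xi$, where $\Xi=n\rho_i/p_{ic}$. For either kind of query, summing over the possible answers gives $E(\Xi\mid\text{past})\le n^2N(G)$.

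Next, $N(G)$ is a supermartingale. An answer that leaves $G'$ has probability $Per(G')/Per(G)$. For each row $i$, expansion along the queried line gives $\sum Per(G'^{(i)})\le Per(G^{(i)})$, where the sum is over answers not involving $i$. Thus $E(N(G')\mid\text{past})\le N(G)$.

Consequently $E\Xi\le n^2N\le N^3$, and $P\{\log\Xi>3\Lambda+s\}\le e^{-s}$. Every martingale increment $d_l$ therefore has $\|d_l\|_p\le C_p\Lambda$. Finally apply the inequality of Burkholder (1973), in the form

$$\Big\|\max_{l\le k}|d_1+\dots+d_l|\Big\|_p\le C_p\Big(\sum_{l\le k}\|d_l\|_p^2\Big)^{1/2}.\qquad∎$$

## 4 Normal approximation

We use Stein's (1986) method in the following form; see Chen, Goldstein and Shao (2011, Lemma 2.4). If $V$ has mean 0 and variance 1, then

$$\delta(V)\le\sup|E(VF(V)-F'(V))|,\tag{4.1}$$

where the supremum is over $F$ with $|F'|\le1$ and $|F''|\le2$.

### 4.1 Linear rank statistics

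Superimposing two independent matchings produces alternating cycles, a device familiar from Jerrum and Sinclair (1989). We use arcs of these cycles where Stein's method would ordinarily use transpositions. Lemma 3.2 controls the error at the two ends of an arc.

**Theorem 4.1** *If the scores satisfy (1.1) and $\sigma_W>0$, then*

$$\delta(W)\le Cn\,(\log N/\sigma_W)^{5/2}.$$

**Proof** Write $\sigma=\sigma_W$. Adding a constant to one row of scores, we may assume $EW=0$. Since $\delta\le2$, we may also assume $\sigma\ge\Lambda$. Given $F$ as in (4.1), put

$$g(w)=\sigma F(w/\sigma)-w\,EF'(W/\sigma).$$

Then $|g'|\le2$, $|g''|\le2/\sigma$ and $Eg'(W)=0$. The quantity to be bounded is $\sigma^{-2}|E(Wg(W))|$. Let $\pi'$ be an independent copy of $\pi$, with statistic $W'$. Then

$$2E(Wg(W))=E\big[(W-W')(g(W)-g(W'))\big].\tag{4.2}$$

*Arcs.* Fix an integer $L\ge1$. Starting from a column $c_0=c$, define

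$$i_k=\pi^{-1}(c_{k-1}),\qquad c_k=\pi'(i_k),\qquad k=1,2,\dots.$$

Stop at the first $k=\ell\ge1$ for which $c_k=c_0$ or $k=L$. Call the arc *closed* if $c_\ell=c_0$ and *open* otherwise. Put

$$s=\sum_{k\le\ell}a_{i_kc_{k-1}},\qquad s'=\sum_{k\le\ell}a_{i_kc_k},\qquad\Delta=s-s'.$$

A row on a cycle with at most $L$ rows belongs to $\ell$ arcs, each having $\ell$ rows. A row on a longer cycle belongs to $L$ arcs, each having $L$ rows. Hence, summing over the starting column,

$$W-W'=\sum_c\Delta_c/\ell_c.\tag{4.3}$$

*The ends of an arc.* Fix $c$ and condition on its arc. Write $W=s+W_0$ and $W'=s'+W'_0$. If the arc is closed, then $W_0$ and $W'_0$ have the same conditional law, and we put $D=0$.

If the arc is open, let $B$ be $A$ without rows $i_1,\dots,i_L$ and columns $c_1,\dots,c_{L-1}$. The remainders of $\pi$ and $\pi'$ have laws $Q_{c_0}$ and $Q_{c_L}$. Let $D$ be the right side of (3.3) for these two columns. In both cases,

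$$|E(h(W_0)-h(W'_0)\mid\text{arc})|\le D\quad\text{for every 1-Lipschitz }h.\tag{4.4}$$

We claim that

$$\|D\|_3\le C\Lambda.\tag{4.5}$$

A given open arc has probability $M_{c_0}M_{c_L}/Per(A)^2$. The product $H_{c_0}M_{c_L}$ counts the pairs $(\tau,\pi')\in S_{A^{(i_1)}}\times S_A$ with

$$\tau(i_1)\le c_0,\qquad\tau(i_k)=c_{k-1}\ \ (2\le k\le L),\qquad\pi'(i_k)=c_k\ \ (1\le k\le L).$$

The triple $(i_1,\tau,\pi')$ determines the arc. Summing over arcs gives $E(H_{c_0}/M_{c_0};\text{open})\le N$.

In the same way, $M_{c_0}H_{c_L}$ counts pairs $(\pi,\tau)\in S_A\times S_{A^{(i_L)}}$ that agree with the arc, except that $\tau(i_L)\le c_L$ replaces $\pi'(i_L)=c_L$. The triple $(c_L,\pi,\tau)$ determines the arc, so $E(H_{c_L}/M_{c_L};\text{open})\le nN$. Markov's inequality now gives (4.5), as in Lemma 3.3.

*The effect of revealing an arc.* Each step along the arc is one query to $\pi$ and one to $\pi'$. Let $\Theta_k$ be the largest absolute conditional mean of $W$, $W'$ or $(\sigma/2)g'(W)$ during the first $\min(k,\ell)$ steps. All three functions are smooth and have mean zero. Lemma 3.3 gives

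$$\|\Theta_k\|_3\le C\Lambda\sqrt k.\tag{4.6}$$

Put $\eta=E(g'(W)\mid\text{arc})$. Using (4.4) with $h(w)=w$, we have

$$|\eta|\le2\Theta_\ell/\sigma,\qquad|\Delta|\le2\Theta_\ell+D.$$

*The estimate.* Since $W-\Delta=s'+W_0$, (4.4) lets us replace $g(W')$ by $g(W-\Delta)$ at a cost of $2D$ in conditional mean. Taylor's formula then gives

$$|E(g(W)-g(W')\mid\text{arc})|\le|\Delta\eta|+\Delta^2/\sigma+2D.$$

Insert (4.3) in (4.2). As $D=0$ unless $\ell=L$, each starting column contributes at most

$$\frac C\sigma\,E\frac{\Theta_\ell^3+D^3}{\ell}+\frac CL\,E\big[(\Theta_L+D)D\big].$$

Splitting according to $2^{j-1}<\ell\le2^j$ and using (4.6),

$$E\frac{\Theta_\ell^3}{\ell}\le\sum_{j\ge0:\,2^j<2L}2^{1-j}E\Theta_{2^j}^3\le C\Lambda^3\sqrt L.$$

Together with (4.5), (4.6) and the Cauchy–Schwarz inequality, this yields

$$\delta(W)\le\frac{Cn}{\sigma^2}\Big(\frac{\Lambda^3\sqrt L}{\sigma}+\frac{\Lambda^2}{\sqrt L}\Big).$$

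Take $L=\lceil\sigma/\Lambda\rceil$. ∎

Use $\delta\le2$ when $\sigma_W\le n^{2/5}\Lambda$, and the theorem otherwise. This gives a bound that needs no assumption on the variance. With $d_1$ denoting Wasserstein distance,

$$d_1(W-EW,\ \sigma_WZ)\le Cn^{2/5}\log N.\tag{4.7}$$

**Remark 4.1** Condition (1.1) cannot be replaced by $|a_{ij}|\le1$. Take $I_k=\{k,k+1\}$ for $k<n$ and $I_n=[1,n]$. For $n=4$,

$$A=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&1&1&1\end{pmatrix}.$$

There is one permitted permutation for each value of $\pi(n)$. Also $Per(A^{(k)})=k(n-k+1)$ for $k<n$, so $N\le n^2$. Yet the number of fixed points among the first $n-1$ positions equals $\pi(n)-1$, which is uniform on $\{0,\dots,n-1\}$.

### 4.2 Kendall's tau

**Theorem 4.2** *If $\sigma_K>0$, then $\delta(K)\le Cn^{7/5}(\log N)/\sigma_K$.*

**Proof** Theorem 3.1 gives $\sigma_K\le n^{3/2}$, so we may assume $\Lambda\le n^{1/10}$. Write $1\{\pi(i)=j\}=p_{ij}+e_{ij}$, where $p_{ij}=P\{\pi(i)=j\}$. Expanding $K$ gives $K=\text{const}+nW+K^\circ$, where $W$ has scores

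$$a_{ij}=\frac1n\Big(\sum_{k>i,\,l<j}p_{kl}+\sum_{k<i,\,l>j}p_{kl}\Big),\qquad\text{and}\qquad K^\circ=\sum_{i<k,\ j>l}e_{ij}e_{kl}.$$

The columns of $(p_{ij})$ sum to one. Hence $|a_{i,t+1}-a_{it}|\le1/n$, and (1.1) holds. We show that $K^\circ$ is negligible.

Pad $(e_{ij})$ with zeros to dimension $2^J<2n$, and write $e(U\times V)$ for its sum over a rectangle. The number of points $(i,\pi(i))$ in $U\times V$ is twice a smooth function, with weights $\frac12$ at the ends of $V$. It is determined by $\min(|U|,|V|)$ queries. By Lemma 3.3,

$$\|e(U\times V)\|_p\le C_p\Lambda\sqrt{\min(|U|,|V|)}.\tag{4.8}$$

For $i<k$ there is a unique dyadic interval $U$ with $i$ in its lower half $U^-$ and $k$ in its upper half $U^+$. The same holds for columns. Therefore

$$K^\circ=\sum_{U,V\text{ dyadic}}e(U^-\times V^+)\,e(U^+\times V^-).$$

Group the terms by the lengths of $U$ and $V$. There are $J^2$ groups. Consider one group, and let $b$ be the smaller of its two lengths.

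*Case 1: $b>n^{3/4}$.* There are at most $4n^2/b^2$ terms. By (4.8) with $p=4$, their sum has $L^2$ norm at most $Cn^2\Lambda^2/b\le Cn^{1.35}\Lambda$.

*Case 2: $b\le n^{3/4}$.* The rectangles are disjoint, so $\sum|e(U^+\times V^-)|\le2n$. By (4.8) with $p=100$, the maximum of $|e(U^-\times V^+)|$ has $L^2$ norm at most $C(n^2)^{1/100}\Lambda\sqrt b$. So the group has $L^2$ norm at most $Cn^{1.395}\Lambda$.

Hence $\|K^\circ\|_2\le Cn^{7/5}\Lambda$. Since $|\sigma_K-n\sigma_W|\le\|K^\circ\|_2$,

$$d_1(K-EK,\ \sigma_KZ)\le2\|K^\circ\|_2+n\,d_1(W-EW,\ \sigma_WZ).$$

Apply (4.7). ∎

### 4.3 The tau test of Efron and Petrosian

For $T$, transpositions give an exact Stein identity, and $N$ does not enter.

**Theorem 4.3** *We have $ET=0$ and $\sigma_T\le6n^{3/2}$. If $\sigma_T>0$, then $\delta(T)\le Cn^4/\sigma_T^3$.*

**Proof** Let $\xi_{ik}$ be the summands of $T$; their formula makes sense for any map from rows to columns. Let $\pi^{ik}$ be $\pi$ with its values at $i$ and $k$ exchanged. Put $\Delta_{ik}=T(\pi)-T(\pi^{ik})$, so that $|\Delta_{ik}|\le4n$.

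On $\{\xi_{ik}\ne0\}$ the exchange stays in $S_A$ and reverses the sign of $\xi_{ik}$. Thus for any $g$,

$$E(Tg(T))=\tfrac12\sum_{i<k}E\big[\xi_{ik}\big(g(T)-g(T-\Delta_{ik})\big)\big].$$

In particular $ET=0$, and $\Gamma=\frac12\sum_{i<k}\xi_{ik}\Delta_{ik}$ has mean $\sigma_T^2$. Taylor's formula and (4.1) give

$$\delta(T)\le\sigma_\Gamma/\sigma_T^2+Cn^4/\sigma_T^3.\tag{4.9}$$

Let $b_t$ be the number of intervals $I_k$ that contain exactly one of $t$ and $t+1$. Then $\sum b_t\le2n$, so $w_t=(b_t+4)/(6n)$ are admissible weights. Change one permutation into another row by row, moving each row in unit steps. At every stage, at most two of the stationary rows share a column.

Suppose row $l$ moves between $t$ and $t+1$. Call another row *affected* if it lies in column $t$ or $t+1$, or is counted by $b_t$. There are at most $b_t+4$ affected rows. Only the summands pairing $l$ with an affected row can change, each by at most 1. Hence $T/(6n)$ is smooth.

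Now consider $\Gamma$. If $l\notin\{i,k\}$, then $\xi_{ik}\Delta_{ik}$ changes by at most 4, and only if $i$ or $k$ is affected. If $l\in\{i,k\}$, then $\Delta_{ik}$ changes by at most $2(b_t+4)$, and $\xi_{ik}$ changes only if the other index is affected. The total change in $\Gamma$ is at most $Cn(b_t+4)$. Hence $\Gamma/(Cn^2)$ is smooth.

Theorem 3.1 gives $\sigma_T\le6n^{3/2}$ and $\sigma_\Gamma\le Cn^{5/2}$. So the first term of (4.9) is also at most $Cn^4/\sigma_T^3$. ∎

## 5 Testing for independence

Two quantities in Theorems 4.1 and 4.2 remain to be estimated: $N$ and the variance. The null hypothesis of quasi-independence states that, given $X_1,\dots,X_n$, the $Y_i$ are independent with laws $\mu(\cdot\mid I(X_i))$. We assume that the probability measure $\mu$ has no atoms.

**Lemma 5.1** *Under this hypothesis,*

$$E(N\mid X_1,\dots,X_n)\le\sum_i\frac1{\mu(I(X_i))}.$$

**Proof** With respect to $\mu^n$ on increasing $n$-tuples, the ordered $Y$'s have density $Per(A)/\prod_k\mu(I(X_k))$. Apply the same formula with $I(X_i)$ extended to $-\infty$. Wherever $Per(A)>0$, the new restriction matrix is $A^{(i)}$. The extended interval has measure at most one, so

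$$\int_{Per(A)>0}Per(A^{(i)})\,d\mu^n\le\prod_{k\ne i}\mu(I(X_k)).$$

Thus $\rho_i$ has conditional mean at most $1/\mu(I(X_i))$. ∎

The lemma allows $\mu$ and the intervals to depend on $n$. The condition $\log N=o(n^{1/10})$ therefore holds in probability whenever $\min_i\mu(I(X_i))\ge e^{-o(n^{1/10})}$.

Let $W_S=n^{-2}\sum_ii\,\pi(i)$ be Spearman's statistic. It satisfies (1.1).

**Lemma 5.2** *Let $J$ be an interval of labels, and let $r$ be the number of rows with $\pi(i)\in J\subseteq I_i$. Then*

$$\sigma_K^2\ge\frac{E[r(r-1)(2r+5)]}{72},\qquad\sigma_{W_S}^2\ge\frac{E[r^2(r+1)^2(r-1)]}{144\,n^4}.$$

**Proof** Condition on this set of rows and on the values of $\pi$ elsewhere. The $r$ rows are then matched uniformly to $r$ fixed labels. It suffices to bound the conditional variances, and we may assume $r\ge2$.

Let $K_0$ count the inversions among these rows. Its conditional variance is $r(r-1)(2r+5)/72$. Take two of the rows, $i<k$, with $\pi(i)<\pi(k)$. Exchanging their labels raises $K$ by

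$$1+2\,\#\{l:i<l<k,\ \pi(i)<\pi(l)<\pi(k)\}.$$

It raises $K_0$ by the same expression with $l$ confined to the $r$ rows. So $K-K_0$ has nonnegative conditional covariance with each $\operatorname{sgn}(\pi(i)-\pi(k))$, and hence with $K_0$. This proves the first bound.

The conditional variance of $\sum i\pi(i)$ is $(r-1)^{-1}\sum(i-\bar i)^2\sum(j-\bar j)^2$, with the sums over the $r$ rows and the $r$ labels. For $r$ distinct integers, each sum is at least $r(r^2-1)/12$. ∎

**Theorem 5.1** *Let $X$ and $Y$ be independent real variables, where the law $\mu$ of $Y$ has no atoms. Let $I(x)$ be any measurable family of intervals with $\alpha=P\{Y\in I(X)\}>0$. Sample $n$ independent pairs from the law of $(X,Y)$ given $Y\in I(X)$. Then the permutation distributions on $S_A$ satisfy*

$$\delta(K)=O_P\big(n^{-1/10}\log n\big),\qquad\delta(W_S)=O_P\big(n^{-1/4}(\log n)^{5/2}\big).$$

**Proof** If $X$ has law $\nu$, an observed $X_i$ has law $\mu(I(x))\nu(dx)/\alpha$. Lemma 5.1 gives $EN\le n/\alpha$, so $\log N=O_P(\log n)$.

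Since $\mu$ has no atoms, every interval of positive measure contains an interval of positive measure with rational endpoints. By countability, one such interval $J_0$ has $\nu\{x:J_0\subseteq I(x)\}>0$. The number of observations with $Y_i\in J_0\subseteq I(X_i)$ is then binomial with a fixed success probability $\beta>0$.

Let $J$ be the set of labels of the $Y$'s in $J_0$. Given the unpaired data, the observed pairing is uniform on $S_A$. So the permutation probability that $r\ge\beta n/2$ tends to one in probability. By Lemma 5.2 there is $\gamma>0$ such that $\sigma_K^2\ge\gamma n^3$ and $\sigma_{W_S}^2\ge\gamma n$ with probability tending to one. Apply Theorems 4.1 and 4.2. ∎

**Remark 5.1** The means and variances in these theorems are those of the permutation distribution. We give no closed form for them; they can be estimated with the polynomial-time sampler of Jerrum, Sinclair and Vigoda (2004). We do not expect the exponents in Theorems 4.1 and 4.2 to be sharp. We also do not know whether their dependence on $N$ can be removed.
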